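# Containment of Conjunctive Same-Generation Queries on RDF Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-free path queries extend regular path queries by relations such as *same generation*. Their conjunctions can be evaluated within the same complexity classes as ordinary conjunctive queries. We ask how far this good behaviour extends from evaluation to containment. We work over all finite RDF graphs, cycles included, with queries that follow named predicates forwards and backwards. With same generation over two predicates, which is Query 1 of Zhang et al., containment is undecidable, even for a conjunctive regular path query in one fixed query with five atoms. This lower bound is exact. Containment is decidable for unions of conjunctive two-way regular path queries with any number of same-generation atoms, provided that each of these atoms uses a single predicate. The decision procedure also covers other sorted context-free languages, such as $a^nb^n$.

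## 1 Introduction

RDF data is usually queried by navigation. Property paths and the nested regular expressions of nSPARQL [14] describe paths by regular means. Hellings [9] studied conjunctions of context-free path queries on labelled graphs, and Zhang et al. [19] brought them to RDF, chiefly to express same-generation queries. They showed that evaluating unions of such conjunctions has polynomial data complexity and NP-complete combined complexity.

Query optimization also needs to decide whether one query is contained in another. This is possible for conjunctive regular path queries [6], their two-way extension [3], nested regular expressions [15], and regular queries [16]. All of these are definable in monadic second-order logic (MSO), so their decidability is explained by a general theorem of Courcelle [5].

However, same generation is not definable in MSO, and several non-regular extensions are known to be undecidable. For arbitrary grammars, containment includes the inclusion problem for context-free languages [18]. Freydenberger and Schweikardt [7] proved undecidability for queries that can compare the labels of arbitrary paths. Lange and Lozes [10] studied conjunctive queries with visibly pushdown atoms. Bednarczyk [1] proved that atoms $a^nb^n$ already make query entailment under $\mathcal{ALC}$ ontologies undecidable.

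These undecidability results leave room for the grammars that motivate [19]. Consider Query 1 of that paper, with $a=\textit{subClassOf}$ and $b=\textit{type}$, where a bar denotes a backward step:
$$S\to \bar a\,S\,a,\qquad S\to \bar b\,S\,b,\qquad S\to\varepsilon .$$
This is one fixed grammar, and it only compares paths that leave a common node. We show that it makes containment undecidable, and that deleting either recursive production restores decidability.

Throughout, queries use only the axes $\mathit{next}::c$ and $\mathit{next}^{-1}::c$, and containment is over all finite graphs. Our contributions are as follows.

- We construct a fixed conjunction of three regular atoms and two atoms of Query 1 such that containment of a conjunctive regular path query in it is undecidable (Proposition 1).
- We prove that containment is decidable when all atoms are context-free and *letter-bounded*, that is, included in some $\ell_1^*\cdots\ell_k^*$ (Proposition 2). The corresponding result for inclusion of languages is due to Ginsburg and Spanier [8]. Conjunctions add a new difficulty, because they create cycles of unknown lengths.
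- We prove that containment stays decidable in the presence of arbitrary two-way regular atoms if the non-regular atoms are *sorted* (Proposition 3). This covers same generation over one predicate, for which we know of no earlier decision procedure. As a result, a family of same-generation relations can be added to these queries without losing decidability exactly when each relation uses one predicate (Corollary 2).

*Organization of the paper.* Section 2 fixes notation and tools. Section 3 proves the lower bound. Sections 4 and 5 give the decision procedure, and Section 6 concludes.

## 2 Preliminaries

In this section, we define the queries and state the known results that we use.

### 2.1 Conjunctive context-free path queries

**RDF graphs and walks.** We view a triple $(s,a,o)$ as an edge from $s$ to $o$ with label $a$. The *letters* $a$ and $\bar a$ stand for $\mathit{next}::a$ and $\mathit{next}^{-1}::a$. A walk reads $a$ when it crosses an $a$-edge forwards and $\bar a$ when it crosses one backwards. Walks may be empty and may repeat edges. The *converse* $w^T$ of a word $w$ is obtained by reversing $w$ and exchanging each $a$ with $\bar a$.

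**Queries.** An *atom* $L(?u,?v)$ holds for two nodes if some walk from the first to the second reads a word of $L$. The language $L$ is given by a context-free grammar or, for a *regular* atom, by a finite automaton.

A *query* $\mathbf q(?x,?y)$ is a finite union of conjunctions of atoms, with all other variables existentially quantified. These are the UCCFPQ$^s$ of [19] over our letters. A *match* is an assignment satisfying one of the conjunctions. We write $\mathbf p\sqsubseteq\mathbf q$ if on every finite graph each answer to $\mathbf p$ is an answer to $\mathbf q$.

**Same generation.** For a finite non-empty set $P$ of predicates, let
$$\mathit{sg}_P=\{w^Tw\mid w\in P^*\}.$$
Thus $\mathit{sg}_P$ relates two nodes if one word of $P^*$ leads to both from a common node. Query 1 is $\mathit{sg}_{\{a,b\}}$.

**Expansions.** To form an *expansion* of $\mathbf p$, choose one of its conjunctions and a word for each atom of it. Replace each atom by a path that reads this word and has fresh inner nodes. An empty word identifies the two ends. An isolated node can be kept in the graph by a loop with an unused label, which we ignore.

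An expansion is a *counterexample* if $\mathbf q$ has no match in it that sends $?x,?y$ to the corresponding nodes $x,y$. The following lemma is standard [6,3].

**Lemma 1.** *We have $\mathbf p\sqsubseteq\mathbf q$ if and only if there is no counterexample. An expansion that has a homomorphism to a counterexample, fixing $x$ and $y$, is itself a counterexample.*

*Proof.* The query $\mathbf p$ holds in each of its expansions, and every answer to $\mathbf p$ in a graph is witnessed by a homomorphism from an expansion. Homomorphisms preserve walks and hence matches. ∎

### 2.2 Languages and arithmetic

**Letter-bounded languages.** A context-free language $L$ is *letter-bounded* if $L\subseteq\ell_1^*\cdots\ell_k^*$ for given letters $\ell_i$, not necessarily distinct. By Parikh's theorem [13,8], one can compute a Presburger formula for
$$\{(m_1,\dots,m_k)\mid \ell_1^{m_1}\cdots\ell_k^{m_k}\in L\}.$$

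**Behaviours.** Fix a finite automaton and a non-empty word $w$, viewed as a path. Following Shepherdson [17], the *behaviour* of $w$ is the set of tuples $(s,\alpha,s',\alpha')$ such that some walk inside this path, from its end $\alpha$ to its end $\alpha'$, can take the automaton from state $s$ to state $s'$.

There are finitely many behaviours, and that of $ww'$ is computable from those of $w$ and $w'$. Hence the behaviour of $a^n$ is an effectively ultimately periodic function of $n$.

**One-parameter Presburger arithmetic.** A *$t$-formula* is built from inequalities
$$f_1(t)z_1+\dots+f_k(t)z_k\le f_0(t),\qquad f_i\in\mathbb Z[t],$$
by Boolean connectives and quantifiers over the integer variables $z_i$. The parameter $t$ is never quantified. We use the following result of Bogart, Goodrick and Woods [2]. Mansutti and Starchak [11] give a quantifier-elimination algorithm for this logic.

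**Fact 1.** *Given a $t$-formula whose only free variable is $t$, it is decidable whether it holds for some $t\in\mathbb N$.*

With arbitrarily many parameters, the same question would include Hilbert's tenth problem.

## 3 Same generation over two predicates

In this section, we prove the lower bound. Let $P$ contain two different predicates $a$ and $b$. Let $R=R_1\cup R_2\cup R_3$, where
$$R_1=b\,a^+b\,a^*aa\,\bar a\bar a,\qquad R_2=a\,a^+b\,a^+b\,a^+b\,\bar b,\qquad R_3=a\,(a|b)^*\,bb\,\bar b\,\bar a\,a .$$
Our fixed query is
$$\mathbf q_0(?x,?y):=(a|b)^*(?y,?u)\wedge R(?u,?v)\wedge a^*(?x,?r)\wedge \mathit{sg}_P(?u,?r)\wedge \mathit{sg}_P(?v,?r).$$

**Proposition 1.** *It is undecidable whether $\mathbf p\sqsubseteq\mathbf q_0$, given a conjunction $\mathbf p$ of regular atoms over the forward letters $a,b$.*

*Proof.* For a regular language $K\subseteq(a^+b)^+$, let
$$\mathbf p_K(?x,?y):=a(?z,?z)\wedge b(?z,?z)\wedge b(?z,?x)\wedge b(?z,?y)\wedge(a^+b)(?x,?o)\wedge(Kb)(?y,?o).$$
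An expansion is given by a number $h\ge1$ and a word $a^{n_1}b\cdots a^{n_s}b\in K$. Besides $z$ and its four edges, it has two parts.

- The *ruler* is an $a$-path $r_0,\dots,r_h$ with $r_0=x$. It is followed by a $b$-edge to $o$.
- The $i$-th *block* is an $a$-path $(i,0),\dots,(i,n_i)$, with $(1,0)=y$. Consecutive blocks are joined by $b$-edges. The last block is followed by a $b$-edge to a node $o'$ and another from $o'$ to $o$.

We say that $r_k$ and $(i,k)$ have *offset* $k$. Each of these nodes has exactly one incoming edge, which is labelled $b$ precisely when $k=0$.

*Claim. A ruler or block node $u$ satisfies $\mathit{sg}_P(u,r_k)$ if and only if its offset is $k$.*

Suppose that $u$ has offset $k$. If $u=r_k$, use the empty word. Otherwise the path from $z$ through $y$ to $u$ reads a word $w\,b\,a^k$. The same word leads from $z$ to $r_k$, because $w$ can be read on the loops at $z$.

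Conversely, let one word lead from a common node to both $u$ and $r_k$. If it ends in $ba^j$, both offsets equal $j$. If it is $a^j$, the common node is $r_{k-j}$, and so $u=r_k$. This proves the claim.

In a match of $\mathbf q_0$, the variable $?r$ lies on the ruler and $?u$ is reachable from $y$. The $R$-walks from such a node give exactly the following pairs $(u,v)$.

1. For $R_1$: $u=(i,n_i)$ and $v=(i+2,k)$, with $k\le n_{i+2}-2$.
2. For $R_2$: $u=(i,k)$ with $k\le n_i-2$, and $v=(i+2,n_{i+2})$.
3. For $R_3$: $u=(i,k)$ with $k<n_i$, and $v=r_h$.

In the third case, the factor $bb$ must end at $o$. The letter $\bar b$ then leads to $o'$ or to $r_h$, and $\bar a$ can be read only from $r_h$.

By the claim, a match exists if and only if one of these pairs has two equal offsets that are at most $h$. The third case gives a match exactly when some $n_i$ exceeds $h$. Therefore the expansion is a counterexample if and only if
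$$n_i\le h\quad(1\le i\le s)\qquad\text{and}\qquad|n_{i+2}-n_i|\le1\quad(1\le i\le s-2).\tag{1}$$

Now take a deterministic two-counter machine, started with both counters zero. Its halting problem is undecidable [12]. Encode counter values $(c,c')$ by the pair of blocks $a^{c+1}b\,a^{c'+1}b$. Let $K$ be accepted by a finite automaton that reads a sequence of such pairs and works as follows.

- It checks that the first pair encodes $(0,0)$.
- It tracks the control state, treating a block of length one as a zero counter.
- It checks that from each pair to the next, both values change as the current instruction prescribes, *modulo 3*.
- It accepts if the state belonging to the last pair is halting.

Two numbers in $\{-1,0,1\}$ that agree modulo 3 are equal. So a word of $K$ satisfying (1) encodes a halting run. Conversely, a halting run gives a word of $K$ that satisfies (1) for large $h$. By Lemma 1, the machine halts if and only if $\mathbf p_K\not\sqsubseteq\mathbf q_0$. ∎

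It follows that one cannot even tell when the grammar is needed.

**Corollary 1.** *Let $|P|\ge2$, and consider queries whose atoms are regular or $\mathit{sg}_P$. Equivalence of conjunctions is undecidable. It is also undecidable whether a union of two conjunctions can be expressed with regular atoms alone, and whether it can be expressed in nSPARQL.*

*Proof.* We have $\mathbf p_K\sqsubseteq\mathbf q_0$ if and only if $\mathbf p_K$ is equivalent to $\mathbf p_K\wedge\mathbf q_0$. For the other two statements, take a predicate $c\notin P$ and fresh variables $?s,?s'$, and put
$$\mathbf r:=(\mathbf p_K\wedge\mathbf q_0)\ \vee\ \big(\mathbf p_K\wedge c(?s,?s')\wedge \mathit{sg}_P(?s,?s')\big).$$
If $\mathbf p_K\sqsubseteq\mathbf q_0$, then $\mathbf r$ is equivalent to $\mathbf p_K$, which both languages express.

Otherwise, fix a counterexample $G$. For $m,n\ge1$, let $T_{m,n}$ consist of two $a$-paths of lengths $m$ and $n$ from a common root, with a $c$-edge joining their ends. Since $\mathbf q_0$ is connected, it still fails at $(x,y)$ in the disjoint union of $G$ and $T_{m,n}$. So $\mathbf r$ holds there if and only if $m=n$.

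Apart from a fixed finite part, this union is MSO-interpretable in the word $0^m1^n$. As $\{0^n1^n\mid n\ge1\}$ is not regular, $\mathbf r$ is not MSO-definable. All queries of both target languages are. ∎

## 4 Containment of letter-bounded queries

In this section, we prove the main step of the decision procedure.

**Proposition 2.** *It is decidable whether $\mathbf p\sqsubseteq\mathbf q$ when every atom of $\mathbf p$ is letter-bounded and every atom of $\mathbf q$ is regular or letter-bounded.*

An expansion of $\mathbf p$ is now described by boundedly many lengths, but matches are not Presburger-definable in them. For example, let a source lead to two disjoint $a$-cycles of lengths $m$ and $n$. Two nodes on these cycles, at distances $i$ and $j$ from the source, are of the same generation exactly when $\gcd(m,n)$ divides $i-j$. A direct encoding therefore needs one multiplicative parameter per cycle.

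We avoid this by lengthening the cycles. A path on a cycle can be wound further around that cycle without destroying a counterexample. We do so until all relevant cycle lengths are polynomials in a single number $t$.

**Schemes.** A word of a letter-bounded language has boundedly many *runs*, that is, maximal factors that repeat one letter. For each atom of $\mathbf p$, we distinguish finitely many cases according to the letters of its runs. If there is exactly one run, its possible lengths form an ultimately periodic set. We split this set further into single values and infinite arithmetic progressions.

In this way we compute finitely many *schemes* $(H,\Lambda)$. Here $H$ is a labelled directed multigraph with nodes $x,y$ and one edge for each run. The set $\Lambda$ is a Presburger set of vectors $n=(n_e)$ of positive edge lengths. Let $H[n]$ result from replacing each edge $e$ by a directed path of $n_e$ edges with the same label. The expansions of $\mathbf p$ are exactly the graphs $H[n]$ with $n\in\Lambda$, over all schemes.

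Fix a scheme. By a *cycle* we now mean a simple directed cycle whose edges all have one label. An edge is *cyclic* if it lies on a cycle.

A cycle cannot pass through the boundary between two runs of a word, since it would have to read two equal letters there. Hence every cyclic edge comes from a word with one run. Its length is therefore independent of all other lengths, and the edge is of one of two kinds:

- *rigid*, if its length is fixed;
- *elastic*, if its length ranges over an infinite arithmetic progression.

A *component* is a strongly connected component, with at least one edge, of the edges carrying one label. Each cyclic edge lies in exactly one component. For an integer function $\psi$ on the nodes of a component, and an edge $e$ of it from $u$ to $v$, write $\partial\psi(e)=\psi(v)-\psi(u)$.

A component $C$ is *balanced* if some $\psi$ satisfies $\partial\psi(e)=n_e$ on all its rigid edges. We then call every such $\psi$ *admissible*. If $C$ is unbalanced, only $\psi=0$ is called admissible. In that case we can compute a closed walk along rigid edges of $C$, crossed in either direction, whose signed length $\Delta_C$ is non-zero.

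Let $N\ge1$ be a common multiple of all $|\Delta_C|$ and of the differences of the progressions of all elastic edges.

**One parameter for all cycles.** Lengthening must respect residues modulo $N$. For instance, one cycle may have to remain odd while the length of another must remain divisible by a high power of 2. The next lemma handles all such requirements at once.

**Lemma 2.** *From $N$ one can compute non-constant polynomials $f_1,\dots,f_N\in\mathbb Z[t]$, with positive leading coefficients, that have the following property. For every $M\ge1$ there are arbitrarily large $t$ such that, for all $d$:*

1. *$f_d(t)\equiv d\pmod N$;*
2. *if $g\mid M$ and $\gcd(g,N)\mid d$, then $g\mid f_d(t)$.*

*Proof.* For a prime $\pi\mid N$, let $N_\pi$ be the largest power of $\pi$ dividing $N$. Choose an integer $\epsilon_\pi$ that is $1$ modulo $N_\pi$ and $0$ modulo $N/N_\pi$. Put
$$f_d(t)=d\,(Nt+1)\prod_{\pi\mid N,\ N_\pi\mid d}(t-\epsilon_\pi).$$
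For each prime $\pi\mid MN$, let $\pi^j$ be its largest power dividing $MN$. Require $t\equiv\epsilon_\pi\pmod{\pi^j}$ if $\pi\mid N$, and $Nt+1\equiv0\pmod{\pi^j}$ otherwise. The Chinese remainder theorem gives arbitrarily large solutions $t$.

For (1), work modulo $N_\pi$, where $t\equiv1$. If $N_\pi\mid d$, both sides vanish. Otherwise every factor of $f_d(t)$ other than $d$ is congruent to $1$.

For (2), let $\pi^i$ be a prime power dividing $g$. If $\pi\nmid N$, then $\pi^i$ divides $Nt+1$. If $\pi\mid N$ and $N_\pi\mid d$, it divides the factor $t-\epsilon_\pi$. In the remaining case, $\gcd(\pi^i,N_\pi)$ divides $d$ while $N_\pi$ does not. This gcd must then be $\pi^i$, so $\pi^i\mid d$. ∎

Let $\vec d$ assign a number $d_e\in\{1,\dots,N\}$ to each elastic edge. A vector $n\in\Lambda$ is *$(\vec d,t)$-normal* if each component $C$ has an admissible $\psi_C$ such that
$$n_e=\partial\psi_C(e)+f_{d_e}(t)\qquad\text{for all elastic edges $e$ of $C$}.\tag{2}$$
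For fixed $\vec d$, normality is expressed by a $t$-formula.

In a normal vector, **the length of each cycle is a polynomial in $t$ that depends only on the cycle and on $\vec d$.** Indeed, in a balanced component the terms $\partial\psi_C(e)$ of all edges, rigid ones included, cancel around the cycle. What remains is the sum of $f_{d_e}(t)$ over its elastic edges. In an unbalanced component we get this sum plus the fixed lengths of the rigid edges.

**Lemma 3.** *For every $n\in\Lambda$ there are $\vec d$, $t\in\mathbb N$ and a $(\vec d,t)$-normal $n'\in\Lambda$ with a homomorphism $H[n']\to H[n]$ fixing the nodes of $H$.*

*Proof.* For a component $C$, let $g_C$ be the gcd of its cycle lengths under $n$. We use two standard facts on strongly connected graphs.

- At each node of $C$, every sufficiently large multiple of $g_C$ is the length of a closed directed walk in $C$.
- Some integer function $\varphi$ satisfies $n_e\equiv\partial\varphi(e)\pmod{g_C}$ on all edges of $C$. One can take for $\varphi(v)$ the length of any directed walk in $C$ from a fixed root to $v$.

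If $C$ is unbalanced, summing the second fact along the chosen closed walk gives $g_C\mid\Delta_C$. Hence $g_C\mid N$. Put $\psi_C=0$.

If $C$ is balanced, take any admissible function. Its difference from $\varphi$ is constant modulo $g_C$ on each connected piece formed by the rigid edges, counting isolated nodes as pieces. Adding a suitable constant on each piece gives an admissible $\psi_C\equiv\varphi\pmod{g_C}$.

For each elastic edge $e$ of $C$, put $D_e=n_e-\partial\psi_C(e)$, and choose $d_e\equiv D_e\pmod N$. Take $t$ from Lemma 2, with $M$ the product of all $g_C$. Define $n'_e$ by the right-hand side of (2), and keep all other lengths. Then
$$n'_e-n_e=f_{d_e}(t)-D_e$$
is divisible by $N$.

This difference is also divisible by $g_C$. For unbalanced $C$, this holds because $g_C\mid N$. For balanced $C$, we have $g_C\mid D_e$, hence $\gcd(g_C,N)\mid d_e$, and so $g_C\mid f_{d_e}(t)$.

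Choose $t$ so large that each difference $n'_e-n_e$ is positive and is the length of a closed directed walk in $C$ at the tail of $e$. Then $n'\in\Lambda$. Map the first $n'_e-n_e$ edges of the new path for $e$ onto that closed walk, and the rest onto the old path. This defines the homomorphism. ∎

**Lemma 4.** *For each scheme and each $\vec d$, one can compute a $t$-formula $\mathit{Match}(n)$ which, for $(\vec d,t)$-normal $n$, holds exactly when $\mathbf q$ has a match at $(x,y)$ in $H[n]$.*

*Proof.* First rewrite each non-regular atom of $\mathbf q$, with language $L\subseteq\ell_1^*\cdots\ell_k^*$, using $k-1$ new node variables. It then asserts the existence of consecutive walks reading $\ell_1^{m_1},\dots,\ell_k^{m_k}$, with $(m_1,\dots,m_k)$ in a Presburger set.

An assignment of the node variables is described by three things:

- a subdivision $H'$ of $H$, with at most one new node per variable;
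- a map from the variables to the nodes of $H'$, sending $?x,?y$ to $x,y$;
- positive lengths for the edges of $H'$ that add up to the lengths $n_e$.

The first two range over a finite set, and we quantify the third existentially. It remains to express two kinds of conditions on nodes $u,v$ of $H'$.

*Regular atoms.* Split a walk from $u$ to $v$ at its visits to nodes of $H'$. This shows that the truth of a regular atom is computable from the behaviours of the paths that replace the edges of $H'$. These behaviours are effectively ultimately periodic in the lengths, so the condition is Presburger.

*A walk reading $a^m$.* Such a walk crosses whole edges of $H'$. Let $H'$ have $k'$ nodes. We claim that the walk exists if and only if
$$m=|\omega|+\sum_\gamma z_\gamma\,|\gamma|\quad\text{with all }z_\gamma\in\mathbb N\tag{3}$$
for some directed $a$-walk $\omega$ from $u$ to $v$ with at most $k'^2$ edges of $H'$. Here $\gamma$ ranges over the $a$-cycles that meet $\omega$, and $|\cdot|$ denotes total length.

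If (3) holds, insert the cycles into $\omega$. Conversely, take a walk with more than $k'^2$ edges and cut it at the first visit to each node. One of the at most $k'$ resulting stretches has more than $k'$ edges, so it contains a cycle as a factor. Deleting that factor leaves the set of visited nodes unchanged. Repeating this yields (3).

The cycles of $H'$ are subdivisions of those of $H$, so each $|\gamma|$ is a known polynomial in $t$. Thus (3) is a $t$-formula. A walk reading $\bar a^m$ is treated by exchanging $u$ and $v$. ∎

*Proof of Proposition 2.* By Lemmas 1, 3 and 4, containment fails if and only if, for one of the finitely many schemes and vectors $\vec d$, the formula
$$\exists n\,\big(n\in\Lambda\ \wedge\ n\text{ is }(\vec d,t)\text{-normal}\ \wedge\ \neg\mathit{Match}(n)\big)$$
holds for some $t\in\mathbb N$. This is decidable by Fact 1. ∎

## 5 Sorted grammars with regular expressions

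In this section, we allow arbitrary regular atoms in both queries.

**Definition 1.** A query is *sorted* if there is one linear order on the letters such that, for each non-regular atom $L$ and each $w\in L$, both $w$ and $w^T$ are non-decreasing.

Such atoms are letter-bounded. An order can be found by trying all candidates, since inclusion of a context-free language in a regular one is decidable.

*Example 1.* Put all backward letters before all forward letters. This one order serves for all relations $\mathit{sg}_{\{a\}}$, and for all context-free subsets of the languages $\bar a^*b^*$. Other orders serve for $\{a^nb^n\}$ and for the textbook relation $\{\mathit{up}^n\,\mathit{flat}\,\mathit{down}^n\}$.

**Proposition 3.** *It is decidable whether $\mathbf p\sqsubseteq\mathbf q$ when $\mathbf q$ is sorted and every atom of $\mathbf p$ is regular, letter-bounded, or of the form $\mathit{sg}_P$.*

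Fix an order $\ell_1<\dots<\ell_s$ for $\mathbf q$ that includes all letters of both queries and their converses. A *descent* in a word is a position between consecutive letters $\ell,\ell'$ with $\ell>\ell'$.

In an expansion of $\mathbf p$, a *branch* is either the path of a regular atom, or one of the two paths reading $w$ that leave the middle of a path $w^Tw$ chosen for an atom $\mathit{sg}_P$.

**Lemma 5.** *Under the assumptions of Proposition 3, one can compute $D$ such that, if there is a counterexample, there is one in which every branch has at most $D$ descents.*

*Proof.* The node at a descent $\ell\ell'$ of a branch has exactly two edges. A walk that enters by one and leaves by the other reads $\ell\ell'$ or $(\ell\ell')^T$. By Definition 1, neither is a factor of a word of a non-regular atom of $\mathbf q$. So a walk witnessing such an atom never crosses a descent.

Let $m$ be the number of variables of $\mathbf q$, and let $v$ be a non-empty word, viewed as a path. A *marking* of $v$ is a list of positions
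$$0=i_0<i_1<\dots<i_{k+1}=|v|,\qquad k\le m.$$
Its *description* records:

- the behaviour of each factor between consecutive marks, for every automaton of $\mathbf q$;
- for each non-regular language of $\mathbf q$, the pairs of marks joined by a walk inside $v$ that reads a word of this language.

The *profile* of $v$ consists of its last letter, its transition relations in the automata of $\mathbf p$, and the set of descriptions of its markings. We can compute an upper bound $\Pi$ on the number of profiles.

*Claim. Let a factor $v$ between two descents of a branch be replaced by a word $v'$ with the same first letter and the same profile. If $\mathbf q$ has a match at $(x,y)$ after the replacement, it had one before.*

Both ends of $v'$ are again descents. Mark these ends and the inner nodes of $v'$ used by the match. Choose a marking of $v$ with the same description, and move the variables to the corresponding marks.

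A walk witnessing a regular atom splits at the marks into pieces. Each piece lies outside $v'$ or inside a factor between consecutive marks. Pieces of the second kind can be replaced, because the behaviours agree.

A walk witnessing a non-regular atom crosses neither end of $v'$. So it lies wholly outside $v'$ or wholly inside. In the first case it is unaffected. In the second it joins two marks, and the description supplies a replacement. This proves the claim.

Now take a counterexample with the fewest edges, and suppose that a branch has descents $c_0<\dots<c_{\Pi+1}$. Let $v_j$ be its factor from $c_0$ to $c_j$. Some $v_j$ and $v_k$ with $1\le j<k$ have the same profile, and they begin with the same letter. Replace $v_k$ by $v_j$. For an atom $\mathit{sg}_P$, do this in both its branches, one after the other.

The result is a smaller expansion of $\mathbf p$, and by the claim it is a counterexample. This contradiction shows that $D=\Pi+1$ suffices. ∎

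*Proof of Proposition 3.* Every word with at most $D$ descents lies in $B=(\ell_1^*\cdots\ell_s^*)^{D+1}$. Intersect each regular language of $\mathbf p$ with $B$, and each language $\mathit{sg}_P$ of $\mathbf p$ with $B^TB$. All atoms of the resulting query $\mathbf p'$ are letter-bounded.

Every expansion of $\mathbf p'$ is an expansion of $\mathbf p$. By Lemma 5, if $\mathbf p$ has a counterexample, so does $\mathbf p'$. Hence $\mathbf p\sqsubseteq\mathbf q$ if and only if $\mathbf p'\sqsubseteq\mathbf q$, and Proposition 2 applies. ∎

*Remark 1.* Sortedness cannot be weakened to letter-boundedness of the non-regular atoms. This follows from the classical method of invalid computations. Let $f$ be a function on the positive integers with $f(n)/n$ periodic. Given $f$ and $n_0>1$, it is undecidable whether some iterate of $f$ sends $n_0$ to $1$ [4]. The language
$$L=\{ba^mba^nb\mid m,n\ge1,\ n\ne f(m)\}$$
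is context-free and letter-bounded. Such an iterate exists exactly when $(ba^{n_0}b(a^+b)^*ab)(?x,?y)$ is not contained in $(a|b)^*(?x,?u)\wedge L(?u,?v)\wedge(a|b)^*(?v,?y)$.

### 5.1 Overview

Propositions 1 and 3, together with Example 1, give the exact boundary.

**Corollary 2.** *Let $\mathcal F$ be a family of finite non-empty sets of predicates. Containment over finite graphs, for queries built from two-way regular atoms and atoms $\mathit{sg}_P$ with $P\in\mathcal F$, is decidable if and only if every member of $\mathcal F$ is a singleton.*

The table collects the cases treated above.

| Atoms of $\mathbf p$ | Atoms of $\mathbf q$ | $\mathbf p\sqsubseteq\mathbf q$ |
|---|---|---|
| regular | regular and $\mathit{sg}_{\{a,b\}}$, with $\mathbf q$ fixed | undecidable (Proposition 1) |
| regular | regular and letter-bounded | undecidable (Remark 1) |
| letter-bounded | regular and letter-bounded | decidable (Proposition 2) |
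| regular, letter-bounded, any $\mathit{sg}_P$ | regular and sorted | decidable (Proposition 3) |

## 6 Conclusions

We have determined which of the relations $\mathit{sg}_P$ can be added to unions of conjunctive two-way regular path queries while keeping containment decidable. The evaluation results of [19] have no counterpart for containment, even when Query 1 is the only non-regular grammar. In contrast, same generation along *subClassOf* and same generation along *type* may be used together in one query, as long as they remain separate atoms.

Three questions remain. The decidable case is EXPSPACE-hard by [3], but we have not determined its complexity. Our reduction uses two loops, so it does not settle containment for Query 1 over acyclic graphs. Finally, the decision procedure does not cover the other RDF axes or ternary triple patterns.

## References

1. B. Bednarczyk. Exploring non-regular extensions of propositional dynamic logic with description-logics features. *Logical Methods in Computer Science* 20(2), 2024.
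2. T. Bogart, J. Goodrick, K. Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. *Discrete Analysis*, 2017.
3. D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi. Containment of conjunctive regular path queries with inverse. *KR*, 2000.
4. J. H. Conway. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.
5. B. Courcelle. Recursive queries and context-free graph grammars. *Theoretical Computer Science* 78, 1991.
6. D. Florescu, A. Levy, D. Suciu. Query containment for conjunctive queries with regular expressions. *PODS*, 1998.
7. D. D. Freydenberger, N. Schweikardt. Expressiveness and static analysis of extended conjunctive regular path queries. *Journal of Computer and System Sciences* 79(6), 2013.
8. S. Ginsburg, E. H. Spanier. Bounded ALGOL-like languages. *Transactions of the AMS* 113, 1964.
9. J. Hellings. Conjunctive context-free path queries. *ICDT*, 2014.
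10. M. Lange, É. Lozes. Conjunctive visibly-pushdown path queries. *FCT*, 2015.
11. A. Mansutti, M. R. Starchak. One-parametric Presburger arithmetic has quantifier elimination. *MFCS*, 2025.
12. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
13. R. J. Parikh. On context-free languages. *Journal of the ACM* 13(4), 1966.
14. J. Pérez, M. Arenas, C. Gutierrez. nSPARQL: a navigational language for RDF. *Journal of Web Semantics* 8(4), 2010.
15. J. L. Reutter. Containment of nested regular expressions. arXiv:1304.2637, 2013.
16. J. L. Reutter, M. Romero, M. Y. Vardi. Regular queries on graph databases. *ICDT*, 2015.
17. J. C. Shepherdson. The reduction of two-way automata to one-way automata. *IBM Journal of Research and Development* 3(2), 1959.
18. O. Shmueli. Equivalence of Datalog queries is undecidable. *Journal of Logic Programming* 15(3), 1993.
19. X. Zhang, Z. Feng, X. Wang, G. Rao, W. Wu. Context-free path queries on RDF graphs. arXiv:1506.00743, 2015.
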